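# Worst-Case SINR Beamforming over the Product of Two Complex Ellipsoids: An Exact Relaxation and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** When both the array manifold and the receiver gains lie in ellipsoids, the array response ranges over their Hadamard product, which is generally not convex. Lorenz and Boyd design a beamformer for an ellipsoid covering this product. We maximize the worst-case SINR over the product itself, for a given positive definite covariance. If both ellipsoids are complex, *i.e.*, circularly symmetric, the problem reduces exactly to linear matrix inequalities and a search over one scalar. This yields a beamformer within a factor $1-\epsilon$ of the global optimum, whenever the optimum exceeds a chosen floor $s_0$, in time polynomial in the input length, $1/\epsilon$, and $\log(1/s_0)$. The usual semidefinite relaxation can fail completely, but it becomes exact when a transposed constraint is added. Unless P = NP, the optimal value admits no such approximation scheme for three factors or when one ellipsoid is real, and $1/\epsilon$ cannot be replaced by $\log(1/\epsilon)$.

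## 1 INTRODUCTION

Consider a narrow-band signal of unit power received by $n$ sensors. The sensors have response $a\in\mathbf C^n$ and are followed by amplifiers with complex gains $g\in\mathbf C^n$. The overall response is the element-wise, or Hadamard, product $a\circ g$. Let $R\succ0$ be the covariance of the interference and noise at the amplifier outputs, which we regard as given. Combining the outputs with weights $w\in\mathbf C^n$ produces the signal-to-interference-plus-noise ratio (SINR) $|w^*(a\circ g)|^2/w^*Rw$.

Suppose we know only that $a$ and $g$ lie in ellipsoids $\mathcal E_1$ and $\mathcal E_2$. The SINR guaranteed by $w$, and the best such guarantee, are

$$
S(w)=\min_{a\in\mathcal E_1,\ g\in\mathcal E_2}\frac{|w^*(a\circ g)|^2}{w^*Rw},
\qquad
S^\star=\max_{w\ne0}S(w). \tag{1}
$$

Computing $S^\star$ is equivalent to the minimum variance problem

$$
\begin{array}{ll}
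\text{minimize} & w^*Rw\\
\text{subject to} & |w^*(a\circ g)|\ge1\quad\forall a\in\mathcal E_1,\ g\in\mathcal E_2 .
\end{array} \tag{2}
$$

In general, neither the constraint nor the uncertainty set $\mathcal E_1\circ\mathcal E_2$ is convex. We ask when (2) can nevertheless be solved globally.

### 1.1 Previous work

Without uncertainty, (2) is solved by Capon's formula [2]. A single ball or ellipsoid is treated by Vorobyov, Gershman, and Luo [21], by Li, Stoica, and Wang [11], and by Lorenz and Boyd [12]. Kim *et al.* [9] reduce worst-case SINR maximization to convex optimization for general convex uncertainty models. For a convex set, the magnitude of the response can be replaced by its real part at no cost.

Lorenz and Boyd [12, §§1.6–1.7] consider the Hadamard product model. They cover the product by an ellipsoid and constrain the real part of the response. The real-part constraint can also be imposed on the product exactly, using Hildebrand's semidefinite description of Lorentz-positive maps [5]; see [8] and [1] for applications of that description. Doing so amounts to replacing the product by its convex hull. We will see that every convex cover can lose an arbitrarily large factor in guaranteed SINR.

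For nonconvex models, a common approach is to apply the S-lemma and replace $ww^*$ by a positive semidefinite matrix. Huang, Fu, Vorobyov, and Luo [7] do this for a set defined by a similarity constraint and a two-sided norm constraint. They characterize when their relaxation has a rank-one solution, and otherwise use an iteration that may be suboptimal. Related constraints occur in robust downlink beamforming, where Ma *et al.* [13] give a sufficient condition for tightness.

Our proofs draw on several earlier ideas.

- Lemma 2 is an elementary instance of the exactness of scaling bounds for three complex uncertainty blocks, due to Doyle [3]. That result analyzes a given $w$; it does not choose one. The parameter in the lemma is the one used to cover sums of ellipsoids in [10] and [12].
- The passage between an indefinite matrix inequality and its transposed form is classical; see Potapov [19].
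- The coordinates in §3.2 resemble the Lorentz normal form of [20].
- Constraints on both $\sum M_j^*M_j$ and $\sum M_jM_j^*$ appear in the noncommutative Grothendieck relaxation [16], where they give a constant-factor approximation.

### 1.2 Ellipsoid descriptions

A *complex ellipsoid* is the image of a complex Euclidean ball under a complex affine map. Unless stated otherwise,

$$
\mathcal E_1=\{b+Au\mid u\in\mathbf C^k,\ \|u\|\le1\},\qquad
\mathcal E_2=\{d+Cv\mid v\in\mathbf C^l,\ \|v\|\le1\}, \tag{3}
$$

with $k,l\ge1$. The matrices $A$ and $C$ are arbitrary, so the errors may be large, correlated, or confined to a subspace. Restricting $v$ to $\mathbf R^l$ gives a *real ellipsoid*, *i.e.*, a general ellipsoid in $\mathbf R^{2n}$. The covering method of [12] allows real ellipsoids. For the exact problem, the distinction turns out to be decisive.

### 1.3 Results

In statements about running time, all data have rational real and imaginary parts.

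**Theorem 1** *Let $\mathcal E_1$ and $\mathcal E_2$ be complex ellipsoids and let $R\succ0$.*

*(a) For every $s>0$, we have $S^\star>s$ if and only if the linear matrix inequalities (14) are feasible for some value of the scalar $p>0$. Their sizes are $n$, $l+1$, and $n+k+1$.*

*(b) Given $\epsilon,s_0\in(0,1)$, one can compute a vector $w$ and a number $\hat s$ such that*
$$
(1-\epsilon)S^\star\le\hat s\le S(w)\qquad\text{whenever }S^\star>s_0 .
$$
*The running time is polynomial in the input length, $1/\epsilon$, and $\log(1/s_0)$.*

The next result shows that the three natural strengthenings of part (b) are impossible unless P = NP.

**Theorem 2**

*(a) If $\mathcal E_1$ is complex and $\mathcal E_2$ is real, it is NP-hard to distinguish $S^\star\ge1$ from $S^\star\le2^{-n}$.*

*(b) For products of three complex ellipsoids, an algorithm as in Theorem 1(b) would imply P = NP.*

*(c) For two complex ellipsoids, it is NP-hard to compute $S^\star$ to an accuracy specified in binary, even when $1\le S^\star\le2$.*

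### 1.4 Outline of the paper

In §2 we show how convex covers and the usual relaxation fail. In §3 we prove that a two-sided relaxation is exact on every linear space of matrices. We apply this to weight selection in §4, proving Theorem 1. Theorem 2 is proved in §5, and §6 collects our conclusions.

## 2 TWO EXAMPLES

**Convex covers.** Let $n=1$, $a=1+0.8u$, and $g=1+0.8v$. Then $|ag|\ge0.04$, so (2) is feasible. However, both discs contain $(1\pm i)/2$, so their product contains $\pm i/2$. Every convex cover therefore contains the origin, and no weight has positive worst-case gain over such a cover. In §5.1 we obtain an unbounded gap with four sensors and arbitrarily small relative errors.

**The usual relaxation.** For fixed $g$, the response is nonzero for all $a\in\mathcal E_1$ exactly when

$$
q_g(w)=|w^*(b\circ g)|^2-\|A^*(\bar g\circ w)\|^2>0 .
$$

Replacing $ww^*$ by $\sum_jw_jw_j^*$ gives the relaxed condition $\sum_jq_g(w_j)>0$ for all $g\in\mathcal E_2$. Take

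$$
a=(1+u/2,\ 1-u/2),\qquad g=(1+2v,\ 1-2v).
$$

With $w_1,w_2$ the coordinate vectors, $\sum_jq_g(w_j)=\tfrac32+6|v|^2$, so the relaxation is feasible. Yet every response has the form $\alpha(1+uv)+\gamma(u/2+2v)$. Setting $v=u$ gives $\alpha u^2+\tfrac52\gamma u+\alpha$. Either $\alpha=0$ or the roots have product one, so there is a root with $|u|\le1$. Hence $S^\star=0$.

The relaxation above eliminates $a$ first. We could equally have eliminated $g$ first. The two conditions agree for a single vector $w$, but they differ after relaxation. We now show that together they are exact.

## 3 A TWO-SIDED RELAXATION

### 3.1 Preliminaries

We index homogeneous coordinates from zero, with $e_0=(1,0,\dots,0)$. Let $J=\mathbf{diag}(1,-I)$, its size determined by context, and let

$$
\mathcal X_k=\{(1,u)\mid u\in\mathbf C^k,\ \|u\|\le1\}.
$$

The nonzero vectors with $x^*Jx\ge0$ are exactly the nonzero multiples of points of $\mathcal X_k$. Define the *margin* of $M\in\mathbf C^{(k+1)\times(l+1)}$ by

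$$
\mu(M)=\min_{x\in\mathcal X_k,\ y\in\mathcal X_l}|x^*My| .
$$

Write $My=(\ell,m)$, where $\ell\in\mathbf C$ and $m\in\mathbf C^k$. Minimizing over $x$ gives

$$
\mu(M)=\min_{y\in\mathcal X_l}\big(|\ell|-\|m\|\big)_+ , \tag{4}
$$

where $t_+=\max\{t,0\}$. We will use the S-lemma [18] in the following form: a Hermitian matrix $T$ satisfies $y^*Ty\ge0$ whenever $y^*Jy\ge0$ if and only if $T\succeq\lambda J$ for some $\lambda\ge0$.

**Lemma 1** *If $y^*M^*JMy\ge\delta>0$ and $|\ell|\le L$ on $\mathcal X_l$, then $\mu(M)\ge\delta/(2L)$. Conversely, if $\mu=\mu(M)>0$, there are $\lambda,\nu\ge0$ with*

$$
M^*JM-\lambda J\succeq\tfrac12\mu^2I,\qquad MJM^*-\nu J\succeq\tfrac12\mu^2I .
$$

*Proof:* We have $y^*M^*JMy=(|\ell|-\|m\|)(|\ell|+\|m\|)$. With (4), this gives the first claim. If $\mu>0$, it also gives $y^*M^*JMy\ge\mu^2\ge\mu^2\|y\|^2/2$ on $\mathcal X_l$, and the S-lemma provides $\lambda$. Since $\mu(M^*)=\mu(M)$, the same argument provides $\nu$. □

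### 3.2 Exactness

**Theorem 3** *Let $M_j\in\mathbf C^{(k+1)\times(l+1)}$ be finitely many matrices and let $\delta,L>0$. Suppose that, for all $x\in\mathcal X_k$ and $y\in\mathcal X_l$,*

$$
\sum_jy^*M_j^*JM_jy\ge\delta,\qquad
\sum_jx^*M_jJM_j^*x\ge0,\qquad
\sum_j|e_0^*M_jy|^2\le L^2. \tag{5}
$$

*Then the function*

$$
\phi(x,y)=\frac{\sum_j|x^*M_jy|^2}{(x^*Jx)(y^*Jy)}
$$

*attains its minimum over the points of $\mathcal X_k\times\mathcal X_l$ where the denominator is positive. Let $(\hat x,\hat y)$ be any minimizer, and let $c$ be the vector with entries $\overline{\hat x^*M_j\hat y}$, scaled to unit norm. Then*

$$
\mu\Big(\sum_jc_jM_j\Big)\ge\frac{\delta^2}{32L^3}.
$$

*Proof:* Write $M_jy=(\ell_j,m_j)$. On $\mathcal X_k\times\mathcal X_l$, the triangle inequality and (5) give

$$
\Big(\sum_j|x^*M_jy|^2\Big)^{1/2}\ge\Big(\sum_j|\ell_j|^2\Big)^{1/2}-\Big(\sum_j\|m_j\|^2\Big)^{1/2}\ge\frac{\delta}{2L}.
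$$

Thus $\phi$ tends to infinity as its denominator tends to zero, and it has a minimum $\rho^2>0$. Since $\phi(e_0,e_0)\le L^2$, we have $\rho\le L$. Put $\xi=(\hat x^*J\hat x)^{1/2}$ and $\eta=(\hat y^*J\hat y)^{1/2}$. Both lie in $(0,1]$, and

$$
\xi\eta=\frac1\rho\Big(\sum_j|\hat x^*M_j\hat y|^2\Big)^{1/2}\ge\frac{\delta}{2L^2}. \tag{6}
$$

*Change of coordinates.* The form $J$ is negative definite on the $J$-orthogonal complement of $\hat x$. Hence there is a square matrix $G$ with first column $\hat x/\xi$ and $G^*JG=J$. It follows that $G^{-1}=JG^*J$ and $GJG^*=J$. Choose $H$ in the same way, with first column $\hat y/\eta$. Write

$$
G^*M_jH=\begin{bmatrix}\alpha_j&\gamma_j\\ \beta_j&D_j\end{bmatrix},
$$

where $\alpha_j$ is a scalar, $\beta_j$ a column, and $\gamma_j$ a row. Then $\sum_j|\alpha_j|^2=\rho^2$ and $c_j=\bar\alpha_j/\rho$. Because $\phi$ is invariant under scaling of either argument, the function

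$$
\frac{\sum_j|\alpha_j+u^*\beta_j+\gamma_jv+u^*D_jv|^2}{(1-\|u\|^2)(1-\|v\|^2)}
$$

has a local minimum at $u=v=0$. Its linear terms must vanish, so $\sum_j\bar\alpha_j\beta_j=0$ and $\sum_j\bar\alpha_j\gamma_j=0$. With $M=\sum_jc_jM_j$ and $D=\sum_jc_jD_j$, we obtain

$$
G^*MH=\begin{bmatrix}\rho&0\\0&D\end{bmatrix}. \tag{7}
$$

*A bound on $D$.* Choose unit vectors $u,v$ with $u^*Dv=\|D\|$, the spectral norm. The vector $y_t=H(1,e^{it}v)$ satisfies $y_t^*Jy_t=0$. The first inequality of (5), together with $J=GJG^*$, therefore gives

$$
\sum_j\Big(|\alpha_j+e^{it}\gamma_jv|^2-\|\beta_j+e^{it}D_jv\|^2\Big)\ge\delta\,|e_0^*y_t|^2 .
$$

The average of $|e_0^*y_t|^2$ over $t\in[0,2\pi]$ is at least $|H_{00}|^2=\eta^{-2}\ge1$. Averaging yields

$$
\rho^2+\sum_j|\gamma_jv|^2-\sum_j\|\beta_j\|^2-\sum_j\|D_jv\|^2\ge\delta. \tag{8}
$$

Applying the second inequality of (5) to $G(1,e^{it}u)$ and averaging yields

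$$
\rho^2+\sum_j|u^*\beta_j|^2-\sum_j\|\gamma_j\|^2-\sum_j\|u^*D_j\|^2\ge0. \tag{9}
$$

The positive sum in each inequality is dominated by a sum subtracted in the other. Adding (8) and (9), and then using the Cauchy–Schwarz inequality, we find

$$
2\rho^2-\delta\ge\sum_j\big(\|D_jv\|^2+\|u^*D_j\|^2\big)\ge2\sum_j|u^*D_jv|^2\ge2\|D\|^2 .
$$

Consequently $\rho-\|D\|\ge\delta/(4\rho)\ge\delta/(4L)$.

*Return to the original coordinates.* Let $x\in\mathcal X_k$ and $y\in\mathcal X_l$, and put $x'=G^{-1}x$ and $y'=H^{-1}y$. Then $x'^*Jx'\ge0$ and $y'^*Jy'\ge0$. Writing $\hat x=(1,\hat u)$, we have

$$
|x'_0|=\frac{|\hat x^*Jx|}{\xi}\ge\frac{1-\|\hat u\|}{\xi}\ge\frac\xi2 ,
$$

and likewise $|y'_0|\ge\eta/2$. By (7) and (6),

$$
|x^*My|\ge(\rho-\|D\|)\,|x_0'|\,|y_0'|\ge\frac{\delta}{4L}\cdot\frac{\xi\eta}{4}\ge\frac{\delta^2}{32L^3}. \qquad\square
$$

**Remark:** By Lemma 1 and Theorem 3, a complex linear space of matrices contains a matrix of positive margin if and only if it contains matrices $M_j$ with

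$$
\sum_jM_j^*JM_j\succ\lambda J,\qquad\sum_jM_jJM_j^*\succ\nu J
$$

for some $\lambda,\nu\ge0$. This is a single semidefinite feasibility problem in the Gram matrix of the coordinates of the $M_j$.

## 4 ROBUST WEIGHT SELECTION

For the ellipsoids (3), define

$$
M(w)=[\,b\ \ A\,]^*\,\mathbf{diag}(w)\,\overline{[\,d\ \ C\,]}.
$$

Then $(a\circ g)^*w=x^*M(w)y$ with $x=(1,u)$ and $y=(1,\bar v)$. Hence $S(w)=\mu(M(w))^2/w^*Rw$, and the preceding remark already characterizes the feasibility of (2). To optimize, we must also account for the noise.

We continue to write $M(w)y=(\ell,m)$. Put

$$
\Gamma_0=(b\circ d)^*R^{-1}(b\circ d),\qquad
\Gamma=2\,\big\|R^{-1/2}\,\mathbf{diag}(b)\,[\,d\ \ C\,]\big\|_F^2 .
$$

Here $\Gamma_0$ is the optimal SINR without uncertainty. By the Cauchy–Schwarz inequality,

$$
|\ell|^2\le\Gamma_0\,w^*Rw\ \text{ at }y=e_0,\qquad|\ell|^2\le\Gamma\,w^*Rw\ \text{ on }\mathcal X_l. \tag{10}
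$$

### 4.1 Reduction to one scalar parameter

For $p>0$, define

$$
S_p(w)=\min_{y\in\mathcal X_l}\frac{\big(|\ell|^2-(1+p^{-1})\|m\|^2\big)_+}{(1+p)\,w^*Rw},
\qquad S_p^\star=\max_{w\ne0}S_p(w). \tag{11}
$$

**Lemma 2** *For every $w\ne0$, we have $S(w)=\sup_{p>0}S_p(w)$. In particular, $S^\star=\sup_{p>0}S_p^\star$.*

*Proof:* For $\sigma\ge0$, we have $(\|m\|+\sigma)^2\le(1+p^{-1})\|m\|^2+(1+p)\sigma^2$. With (4), this shows $S_p(w)\le S(w)$.

For the converse, we first show that the compact set $\Omega=\{(|\ell|^2,\|m\|^2)\mid y\in\mathcal X_l\}$ is convex. Two distinct points of the ball lie on a complex line, which meets the ball in a disc. Parametrize this disc affinely by $|\zeta|\le1$. On it, $(|\ell|^2,\|m\|^2)=\pi(\zeta,|\zeta|^2)$ for a real affine map $\pi:\mathbf C\times\mathbf R\to\mathbf R^2$.

Every point of the convex body $\mathcal B=\{(\zeta,\tau)\mid|\zeta|^2\le\tau\le1\}$ lies on a line along which $\pi$ is constant. Following that line in a direction that does not increase $\tau$, we reach a point of $\mathcal B$ with $\tau=|\zeta|^2$. The image of the disc is therefore the convex set $\pi(\mathcal B)$. Hence $\Omega$ is convex.

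Now let $0<\sigma<\mu(M(w))$. By (4), $\Omega$ is disjoint from the closed convex set

$$
\mathcal Z=\{(t_1,t_2)\mid t_2\ge0,\ t_1\le(\sqrt{t_2}+\sigma)^2\}.
$$

So some linear function $\kappa_1t_1-\kappa_2t_2$ is larger everywhere on $\Omega$ than its supremum over $\mathcal Z$. This supremum is finite, so $\kappa_1\ge0$. If $\kappa_1=0$, we would need $\kappa_2\ge0$ and $-\kappa_2t_2>0$ on $\Omega$, which is impossible. We may thus take $\kappa_1=1$.

Finiteness now forces $\kappa_2=1+p^{-1}$ for some $p>0$, and the supremum equals $(1+p)\sigma^2$. Therefore $S_p(w)>\sigma^2/w^*Rw$. Letting $\sigma$ increase to $\mu(M(w))$ completes the proof. □

Two further properties follow directly from (10) and (11):

$$
S_p^\star\le\frac{\Gamma_0}{1+p},\qquad S_{p'}^\star\ge\frac{1+p}{1+p'}\,S_p^\star\quad\text{for }p'\ge p. \tag{12}
$$

### 4.2 The matrix inequalities

Fix $p,s>0$. Let $M_0(w)$ be the first row of $M(w)$, and let $M'(w)$ consist of the other rows. We append the noise as $n$ additional rows:

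$$
N(w)=\begin{bmatrix}M_0(w)\\ \sqrt{1+p^{-1}}\;M'(w)\\ \sqrt{(1+p)s}\;R^{1/2}w\,e_0^*\end{bmatrix}.
$$

This matrix is linear in $w$. For $y\in\mathcal X_l$,

$$
y^*N(w)^*JN(w)y=|\ell|^2-(1+p^{-1})\|m\|^2-(1+p)s\,w^*Rw. \tag{13}
$$

By (4), $\mu(N(w))>0$ if and only if $w\ne0$ and $S_p(w)>s$.

For $W=\sum_jw_jw_j^*$, put

$$
F_1(W)=\sum_jN(w_j)^*JN(w_j),\qquad F_2(W)=\sum_jN(w_j)JN(w_j)^* .
$$

Both depend only on $W$, and they are real-linear in $W$. Our relaxation, in the variables $W$, $\lambda$, and $\nu$, is

$$
W\succeq0,\quad\mathbf{Tr}\,RW=1,\quad F_1(W)\succ\lambda J,\quad F_2(W)\succ\nu J,\quad\lambda,\nu\ge0. \tag{14}
$$

**Lemma 3** *The system (14) is feasible if and only if $s<S_p^\star$.*

*Proof:* If $S_p(w)>s$, normalize $w^*Rw=1$, take $W=ww^*$, and apply Lemma 1 to $N(w)$.

Conversely, let $W=\sum_jw_jw_j^*$ be feasible. By (10) and (14), the matrices $N(w_j)$ satisfy (5) with $L^2=\Gamma$ and some $\delta>0$. Theorem 3 gives $\mu(N(\sum_jc_jw_j))>0$, so $S_p^\star>s$. □

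Lemmas 2 and 3 prove Theorem 1(a).

To recover the weights, we need not minimize $\phi$. As $s$ approaches $S_p^\star$, every feasible $W$ approaches rank one, at an explicit rate.

**Lemma 4** *Let $W$ be feasible for (14). Let $1-\tau$ be the largest eigenvalue of $R^{1/2}WR^{1/2}$, and let $R^{1/2}w$ be a corresponding unit eigenvector. Then*

$$
\tau\le\frac{4\Gamma}{s}\sqrt{\frac{S_p^\star}{s}-1},\qquad S(w)\ge s-\Gamma\tau .
$$

*Proof:* Write $W=\sum_jw_jw_j^*$, $N_j=N(w_j)$, and $r_j=\sqrt{(1+p)s}\,R^{1/2}w_j$. By (10), (13), and (14),

$$
\sum_j\|r_j\|^2=(1+p)s\le\Gamma .
$$

Apply Theorem 3 to the $N_j$. Write $\hat x=(1,\hat u,\hat z)$, where $\hat z\in\mathbf C^n$ corresponds to the appended rows. Put $\tilde w=\sum_jc_jw_j$ and $r=\sum_jc_jr_j$. Stationarity of $\phi$ with respect to $\hat z$ reads

$$
\sum_j\overline{\hat x^*N_j\hat y}\;r_j+\frac{\sum_j|\hat x^*N_j\hat y|^2}{\hat x^*J\hat x}\;\hat z=0 .
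$$

Hence $\hat z$ and $r$ are multiples of one unit vector $q$.

Let $P=\mathbf{diag}(1,I_k,qq^*)$, and consider the matrices $PN_j$, with associated function $\phi'$. We have $P\hat x=\hat x$ and $(Px)^*J(Px)\ge x^*Jx$. Therefore

$$
\phi'(x,y)\ge\phi(Px,y)\ge\phi(\hat x,\hat y)=\phi'(\hat x,\hat y).
$$

So $(\hat x,\hat y)$ also minimizes $\phi'$, and it gives the same vector $c$. Moreover, $\sum_jc_jPN_j=N(\tilde w)$, since $qq^*r=r$.

The $PN_j$ satisfy the second inequality of (5), because $P$ maps $\mathcal X_{k+n}$ into itself. They satisfy the third with $L^2=\Gamma$. The left side of the first, already positive, has increased by

$$
\sum_j\big(\|r_j\|^2-|q^*r_j|^2\big)\ge(1+p)s\tau\ge s\tau .
$$

A second application of Theorem 3 gives

$$
\mu(N(\tilde w))\ge\frac{(s\tau)^2}{32\,\Gamma^{3/2}}, \tag{15}
$$

which also holds trivially if $\tau=0$.

Now replace $s$ by $S_p^\star$ in the definition of $N(\tilde w)$. The margin becomes zero, since $S_p(\tilde w)\le S_p^\star$. Each value $x^*N(\tilde w)y$ changes by at most

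$$
\Big(\sqrt{S_p^\star/s}-1\Big)\|r\|\le\tfrac12\big(S_p^\star/s-1\big)\sqrt\Gamma .
$$

Comparing this with (15) proves the bound on $\tau$.

Finally, $W=(1-\tau)ww^*+W'$ with $W'\succeq0$ and $\mathbf{Tr}\,RW'=\tau$. By (10), (13), and (14), the pair $(\ell,m)=M(w)y$ satisfies

$$
(1-\tau)\big(|\ell|^2-(1+p^{-1})\|m\|^2\big)+\Gamma\tau\ge(1+p)s\qquad\text{on }\mathcal X_l .
$$

Since $w^*Rw=1$, we get $S_p(w)\ge s-\Gamma\tau$, and $S(w)\ge S_p(w)$ by Lemma 2. □

### 4.3 Summary and computational complexity

Since $S^\star\le\Gamma_0\le\Gamma$, we may assume $s_0<\Gamma_0$. We may also assume $\epsilon\le1/2$.

> **Weight selection**
>
> **given** $R$, $b$, $A$, $d$, $C$, $\epsilon$, and $s_0$. Set $\eta=10^{-4}\epsilon^2(s_0/\Gamma)^4$.
>
> 1. *Form the grid* $p_i=(1+\epsilon/2)^i-1$, for $1\le i\le\lceil\log(\Gamma_0/s_0)/\log(1+\epsilon/2)\rceil$.
> 2. *For each grid value $p$, bisect on $s\in[s_0/2,\Gamma]$.* Either discard $p$ because $S_p^\star<(1+\eta)s_0/2$, or find a solution $W$ of (14) with $S_p^\star\le(1+3\eta)s$.
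> 3. *Compute* $w$ and $\tau$ from each $W$ as in Lemma 4, and set $\hat s=s-\Gamma\tau$.
> 4. *Return* the pair $(w,\hat s)$ with the largest $\hat s$. If every $p$ was discarded, report $S^\star\le s_0$.

*Proof of Theorem 1(b):* We first show that step 2 takes polynomial time. For given $p$ and $s$, consider the smaller of the least eigenvalues of $F_1(W)-\lambda J$ and $F_2(W)-\nu J$. We maximize this concave function over the compact convex set

$$
W\succeq0,\qquad\mathbf{Tr}\,RW=1,\qquad0\le\lambda,\nu\le\Gamma .
$$

Suppose $S_p^\star\ge(1+\eta)s$. An optimal $w$ with $w^*Rw=1$ makes (13) at least $\eta s$. By both parts of Lemma 1, the maximum is then at least $\eta^2s^2/(8\Gamma)$. The multipliers given by that lemma are at most $\Gamma$, as the $(0,0)$ entries show.

The ellipsoid method [4] finds the maximum to a quarter of this amount in time polynomial in the bit lengths. We thus have a test that either produces a solution of (14) or proves $S_p^\star<(1+\eta)s$. If the test produces no solution at $s_0/2$, we discard $p$. Otherwise we bisect until the endpoints have ratio at most $1+\eta$. This takes $O(\log(\Gamma/(\epsilon s_0)))$ tests and ends with $S_p^\star\le(1+\eta)^2s\le(1+3\eta)s$.

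Since $s\ge s_0/2$, Lemma 4 gives

$$
\frac{\Gamma\tau}{s}\le\frac{16\,\Gamma^2\sqrt{3\eta}}{s_0^2}<0.3\,\epsilon .
$$

Hence $S(w)\ge\hat s\ge(1-0.4\,\epsilon)S_p^\star$ for every retained $p$.

Now suppose $S^\star>s_0$. By (12), any $p$ with $S_p^\star>s_0$ has $1+p<\Gamma_0/s_0$. Rounding $p$ up to the grid therefore loses at most a factor $1+\epsilon/2$. By Lemma 2, some grid value has $S_p^\star\ge S^\star/(1+\epsilon/2)$. This value is not discarded, and it gives $\hat s\ge(1-0.9\,\epsilon)S^\star$.

The grid has $O(1+\epsilon^{-1}\log(\Gamma_0/s_0))$ points. All tolerances have polynomial bit length, and the leading eigenvalue in step 3 is well separated because $\tau<0.15$. It therefore suffices to compute the square roots and the eigenvector to polynomially many bits, and to lower $\hat s$ slightly to absorb the rounding error. □

**Remark:** We used only that $M(w)$ is linear in $w$. With $\Gamma_0$ and $\Gamma$ chosen to satisfy (10), Theorem 1 holds for any complex bilinear map in place of $a\circ g$. Examples are Kronecker products of transmit and receive steering vectors, and convolutions of two uncertain impulse responses.

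## 5 LIMITS OF TRACTABILITY

### 5.1 Realizing a space of responses

Let $\mathcal L$ be a nonzero complex linear space of polynomials $f(u,v)$ that are affine in each of $u\in\mathbf C^k$ and $v\in\mathbf C^l$. Assume it has a rational basis and a Hermitian norm $\|\cdot\|_{\mathcal L}$ with a rational Gram matrix. Define

$$
h(f)=\min_{\|u\|,\|v\|\le1}|f(u,v)|,\qquad S_{\mathcal L}=\max_{0\ne f\in\mathcal L}\frac{h(f)^2}{\|f\|_{\mathcal L}^2}.
$$

**Lemma 5** *Given rational $\rho,\zeta>0$, one can construct in polynomial time an instance of (1) with $n=(k+1)(l+1)$ and*

$$
S_{\mathcal L}\le S^\star\le S_{\mathcal L}+\zeta ,
$$

*in which all entries of $a$ and $g$ lie within $\rho$ of one. The analogous statements hold when $v$ is real, when there are three factors, and when the magnitude is replaced by the positive part of the real part.*

*Proof:* Index the sensors by pairs $(i,j)$ with $0\le i\le k$ and $0\le j\le l$. Take $a_{ij}=1+\rho\bar u_i$ and $g_{ij}=1+\rho\bar v_j$, where $u_0=v_0=0$. Then $w\mapsto f=(a\circ g)^*w$ is a linear bijection onto all polynomials affine in each of $u$ and $v$.

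Write $f=f_1+f_2$, with $f_1\in\mathcal L$ and $f_2$ in a fixed rational complement. On the unit balls, $|f_2|\le3\|f_2\|$, where $\|f_2\|$ is the Euclidean norm of the coefficients. This bound also holds for three factors. Define $R\succ0$ by

$$
w^*Rw=\|f_1\|_{\mathcal L}^2+9\|f_2\|^2/\zeta .
$$

Taking $f_2=0$ gives the lower bound. For the upper bound,

$$
h(f)\le\sqrt{S_{\mathcal L}}\,\|f_1\|_{\mathcal L}+3\|f_2\|\le\sqrt{(S_{\mathcal L}+\zeta)\,w^*Rw}.
$$

The variants have the same proof. □

**Remark:** Let $\mathcal L$ be spanned by $(1+0.8u)(1+0.8v)$, assigned unit norm. By §2, $S_{\mathcal L}=1/625$, while its real-part counterpart is zero. We obtain four-sensor instances with arbitrarily small relative errors and $S^\star\ge1/625$, on which no convex cover guarantees more than $\zeta$. The covariances constructed in Lemma 5 may be very ill-conditioned, and the ellipsoids are flat.

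### 5.2 One real ellipsoid

*Proof of Theorem 2(a):* The partition problem asks, for positive integers $c_1,\dots,c_k$, whether $c^T\xi=0$ for some $\xi\in\{\pm1\}^k$. It is NP-complete [14]. Put $K=5\sum_jc_j$. For $u\in\mathbf C^k$ and $v\in\mathbf R^k$, let $\mathcal L$ consist of the polynomials

$$
f=\alpha+\gamma^Tv+Ku^TXv,\qquad X=X^T,\quad X_{jj}=\alpha\ \ \forall j,\quad Xc=0,
$$

with $\alpha$, $\gamma$, and $X$ complex.

Suppose a partition $\xi$ exists. Take $\alpha=1$, $X=\xi\xi^T$, and $\gamma=2iKk\,\xi$. With $t=\xi^Tv$, which is real,

$$
|f|\ge\sqrt{1+4K^2k^2t^2}-K\sqrt k\,|t|\ge\tfrac12 .
$$

The Euclidean norm of the coefficients of $f$ does not depend on $\xi$. We can therefore scale that norm in advance so that $S_{\mathcal L}\ge1$ whenever a partition exists.

Conversely, suppose $h(f)>0$ for some $f\in\mathcal L$. Then $\alpha\ne0$, and we scale to $\alpha=1$. Choose a nonzero real vector $q$ of which $\mathbf{Im}\,\gamma$ is a multiple. Normalize it so that an entry of largest modulus is $q_r=1$.

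Let $v$ be a real unit vector orthogonal to $q$. For $|t|\le1$, the number $1+t\gamma^Tv$ is real and nonzero, hence positive. Minimizing over $u$ shows that it exceeds $K|t|\,\|Xv\|$. Adding the cases $t=\pm1$ gives $\|Xv\|<1/K$.

Apply this to the $j$th coordinate vector minus $q_j$ times the $r$th, which is orthogonal to $q$ and has norm at most $\sqrt2$. With $\eta=\sqrt2/K$, rows $r$ and $j$ give

$$
|X_{rj}-q_j|\le\eta,\qquad|1-q_jX_{rj}|\le\eta .
$$

Thus $1-|q_j|\le1-q_j^2\le2\eta$, so $X_{rj}$ is within $3\eta$ of a sign $\xi_j$. Since $Xc=0$, the integer $c^T\xi$ has modulus at most $3\eta\sum_jc_j<1$. Hence $\xi$ is a partition.

So $S_{\mathcal L}=0$ if there is no partition. Apply Lemma 5 with $\zeta=2^{-n}$. □

### 5.3 Three ellipsoids

Here the obstruction is the known hardness of tensor spectral norms [6]. We include the standard reduction to exhibit the gap we need.

*Proof of Theorem 2(b):* Let a graph have $k$ vertices, edge set $E\ne\emptyset$, and clique number $\omega$. On three complex unit balls, define

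$$
T(u,v,z)=\tfrac12\sum_{ij\in E}z_{ij}(u_iv_j+u_jv_i).
$$

With $x_i=(|u_i|^2+|v_i|^2)/2$, the Cauchy–Schwarz inequality gives $\max_z|T|^2\le\sum_{ij\in E}x_ix_j$. Equality holds when $u_i=v_i=\sqrt{x_i}$. By the Motzkin–Straus theorem [15], the maximum of this sum over the probability simplex is $(1-1/\omega)/2$.

Let $\mathcal L$ be spanned by $1+T$, assigned unit norm. Then

$$
S_{\mathcal L}=\Big(1-\sqrt{(1-1/\omega)/2}\Big)^2>\tfrac1{12}.
$$

Distinct values of $\omega\le k$ give values separated by at least a constant times $k^{-2}$. Taking $s_0=1/12$, and taking $\epsilon$ and $\zeta$ to be small multiples of $k^{-2}$, we could compute $\omega$ in polynomial time. □

### 5.4 High accuracy

Our last reduction uses a family of responses whose worst-case gain is locally a strictly convex function of one coefficient. Put $\psi(\xi)=\sqrt{\xi^3/(1+\xi)}$ for $\xi>0$. Direct calculation gives

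$$
\psi(\tfrac13+x)=\tfrac16+\tfrac{11}{16}x+\tfrac{81}{256}x^2+O(|x|^3). \tag{16}
$$

**Lemma 6** *Let $f=\xi+(1+u_1)(1+v_1)+\sum_{j\ge2}D_ju_jv_j$, with $\xi,D_j\in\mathbf C$, and let $t=\max_j|D_j|$.*

*(i) If $\xi>0$ and $t^2\le\xi/(1+\xi)$, then $h(f)\ge\psi(\xi)$.*

*(ii) In all cases, $h(f)\le(|\xi+\tfrac19|-\tfrac59t)_+$.*

*(iii) For $\xi$ in a fixed complex neighborhood of $1/3$, $h(f)\le\psi(\mathbf{Re}\,\xi)$.*

*Proof:* For (i), put $\alpha=1+\xi$. In the notation of (4), $\ell=\alpha+v_1$ and $\|m\|^2\le|1+v_1|^2+t^2(1-|v_1|^2)$. Hence

$$
|\ell|^2-\alpha\|m\|^2\ge\alpha\xi-\xi|v_1|^2-\xi(1-|v_1|^2)=\xi^2 .
$$

The first inequality in the proof of Lemma 2, with $p=1/\xi$, gives $h(f)^2\ge\xi^2/(1+p)=\psi(\xi)^2$.

For (ii), set $u_1=v_1=-2/3$. The remaining sum can then take any value of modulus at most $5t/9$.

For (iii), put $\alpha=1+\mathbf{Re}\,\xi$. Take $u_1=v_1=e^{\pm i\theta}$, where $\cos\theta=-(\alpha+1)/(2\alpha)$, and set the other coordinates to zero. If $\xi$ is real, then

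$$
|f|^2=\big((\alpha+1)\cos\theta+2\big)^2+(\alpha-1)^2\sin^2\theta=(\alpha-1)^3/\alpha=\psi(\xi)^2 .
$$

The two values of $f$ are conjugate, with imaginary parts $\pm2\sin\theta\,(1+\cos\theta)$. These are bounded away from zero near $\xi=1/3$. Adding a small imaginary part to $\xi$ therefore reduces the modulus of one of the two values. □

*Proof of Theorem 2(c):* Pardalos and Vavasis [17] showed that it is NP-hard to maximize $x_1^2+x_2$ over a nonempty rational polytope $\mathcal P=\{x\mid a_j^Tx\le b_j\ \forall j\}$.

We first make the polytope symmetric. Choose $K_0$ with $\|x\|_\infty\le K_0$ on $\mathcal P$, and $K_1>K_0\|a_j\|_1+|b_j|$ for all $j$. The constraints

$$
\|x\|_\infty\le K_0,\qquad|\tau|\le1,\qquad|a_j^Tx+(K_1-b_j)\tau|\le K_1\quad\forall j
$$

define a symmetric polytope whose face $\tau=1$ is a copy of $\mathcal P$. The convex function $x_1^2+x_2+K_2\tau$ is maximized at a vertex. For a sufficiently large $K_2$ of polynomial bit length, that vertex has $\tau=1$. After a linear change of variables, it is therefore NP-hard to compute

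$$
V=\max\{x_1^2+x_2\mid x\text{ real},\ \|Bx\|_\infty\le1\},
$$

where $B$ is a real rational matrix of full column rank. Since $V$ is rational with polynomial bit length, polynomially many correct bits determine it.

Let $\epsilon>0$ be rational. Let $\mathcal L$ consist of the polynomials

$$
f=\frac\eta3+\epsilon z_1+\eta(1+u_1)(1+v_1)+\frac12\sum_j(Bz)_j\,u_{j+1}v_{j+1},
$$

with $\eta$ and $z$ complex, and give it the norm

$$
\|f\|_{\mathcal L}^2=\Big|\frac\eta6+\frac{11}{16}\epsilon z_1-\frac{81}{256}\epsilon^2z_2\Big|^2+\epsilon^3\|z\|^2 .
$$

Below, the implied constants depend only on $B$ and have polynomial bit length, and $\epsilon$ is small compared with their reciprocals. We claim that

$$
\sqrt{S_{\mathcal L}}=1+\tfrac{243}{128}\,\epsilon^2V+O(\epsilon^3). \tag{17}
$$

For real $x=O(1)$, equation (16) gives

$$
\frac{\psi(\frac13+\epsilon x_1)}{\frac16+\frac{11}{16}\epsilon x_1-\frac{81}{256}\epsilon^2x_2}=1+\tfrac{243}{128}\,\epsilon^2(x_1^2+x_2)+O(\epsilon^3). \tag{18}
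$$

For the lower bound in (17), take $\eta=1$ and let $z$ be a maximizer for $V$, multiplied by a factor $1-O(\epsilon)$. At $\xi=1/3+\epsilon z_1$, we have $\sqrt{\xi/(1+\xi)}=1/2+O(\epsilon)$. The factor can therefore be chosen so that Lemma 6(i) applies. The lower bound follows from (18).

For the upper bound, take $f$ attaining $S_{\mathcal L}$. The choice $\eta=1$, $z=0$ shows that $S_{\mathcal L}\ge1$, so $h(f)>0$. The test points of Lemma 6(ii) give

$$
\tfrac5{18}\|Bz\|_\infty<|\tfrac49\eta+\epsilon z_1| .
$$

It follows that $\eta\ne0$ and, after scaling to $\eta=1$, that $z=O(1)$. Now $h(f)\ge\|f\|_{\mathcal L}\ge\frac16-O(\epsilon)$, so Lemma 6(ii) yields $\|Bz\|_\infty\le1+O(\epsilon)$.

Consequently $x=\mathbf{Re}\,z$ satisfies $x_1^2+x_2\le V+O(\epsilon)$. By Lemma 6(iii), $h(f)$ is at most the numerator in (18), while $\|f\|_{\mathcal L}$ is at least the denominator. This proves (17).

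Apply Lemma 5 with $\zeta=\epsilon^3$. Then $1\le S^\star\le2$, and knowing $S^\star$ to within $\epsilon^3$ determines $V$ to within $O(\epsilon)$. An $\epsilon$ of polynomial bit length suffices to recover $V$. □

## 6 SUMMARY

Our conclusions are as follows.

- Replacing a product of ellipsoids by any convex cover can lose an arbitrarily large factor in guaranteed SINR.
- For two complex ellipsoids, the semidefinite relaxation becomes exact once the transposed constraint is added and one scalar parameter is optimized.
- The weights can be read from a leading eigenvector. Above a floor $s_0$, they come within a factor $1-\epsilon$ of the global optimum, in time polynomial in the input length, $1/\epsilon$, and $\log(1/s_0)$.
- Unless P = NP, this approximation of the optimal value does not extend to real ellipsoids, to three factors, or to running time polynomial in $\log(1/\epsilon)$.
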